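# Randomized Profit Sharing in Team Production with Complementary Efforts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal shares the output of a team with $n$ risk-neutral agents whose continuous efforts are hidden. We let her draw the shares at random and send each agent a private message. In every realization the shares are nonnegative and sum to at most one.

We give a fully polynomial-time approximation scheme for the optimal such contract when production has decreasing returns, bounded curvature, and nonnegative cross-partials of orders two and three. This covers all sums of Cobb–Douglas and complementary CES terms with decreasing returns, on overlapping subteams. On the same class, the deterministic optimum is NP-hard to approximate within an exponential factor when returns to scale are inverse-polynomially close to constant.

Randomization can also remove the loss from free riding, up to a constant. With returns to scale $d$, deterministic linear contracts can lose a factor of order $n^{d/(1-d)}$ of the first-best surplus. They do so for the sum of a symmetric Cobb–Douglas function and a symmetric CES function with substitution parameter about $-\log_2^2 n$. There a randomized contract loses a factor depending only on $d$. For strongly separable production with a log-convex outer function, which includes each summand alone, randomization gains at most a factor $e/(1-d)^2$.

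## 1 Introduction

When only total output is observed, a share promised to one agent cannot be promised to another. In a team of $n$ agents, the average agent therefore receives at most a $1/n$ fraction of his marginal product. This is the free-rider problem of Holmström (1982).

The principal also faces a computational problem. Each agent's effort depends on all the shares, and her utility is not concave in them. Zuo (2024) reduces her problem to convex programs when production is strongly separable and satisfies a curvature condition. That paper asks whether the condition can be relaxed, and whether other contract schemes can be optimized efficiently.

We show that one change to the contract helps with both problems. Pay remains a share of total output, but the principal commits to a lottery over shares and private effort recommendations. She can then pay each agent in the realizations where his effort matters most, without telling him whether such a realization has occurred.

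### 1.1 An Example

Take two agents, each with cost equal to his effort, and the CES production function
$$f(a_1,a_2)=16\sqrt{2a_1a_2/(a_1+a_2)}.$$
To induce $a$, a deterministic contract gives agent $i$ the share $1/\partial_i f(a)$. This costs $f/\partial_i f=2a_i(a_1+a_2)/a_{3-i}$. The optimal such contract induces $(1,1)$, pays each agent $4$, and leaves $8$ to the principal.

Now always recommend effort $1$ to agent 1. Privately recommend $1$ to agent 2 with probability $2/3$, and $5/4$ otherwise. Agent 2 receives the shares given by the formula above, worth $4$ and $5.625$. Agent 1 is paid only in the second case, in which he is the bottleneck. His share there is $3/\partial_1f$, worth $10.8$.

Both agents are willing to obey. Since $f(1,5/4)>16.86>10.8+5.625$, the shares never total more than one. The first case alone earns the principal $\frac23\cdot12=8$, so she is strictly better off.

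### 1.2 Summary and Outline

Section 3 gives the model. Section 4 states our condition on production (Assumption 1): complementarity of orders two and three, returns to scale at most $d<1$, and curvature at most $L$. Write $\kappa=d/(1-d)$.

Section 5 concerns computation.

- Under Assumption 1, a $(1-\varepsilon)$-optimal randomized contract can be found in time polynomial in $n$, $1/\varepsilon$, $L$, $1/(1-d)$ and the logarithmic scale of $f$ (Theorem 1). It gives the whole output to one randomly chosen party. The guarantee holds at its unique equilibrium with positive efforts.
- With the same parameters polynomially bounded, the deterministic optimum is NP-hard to approximate within $2^{n^c}$, for every constant $c$ (Proposition 3).
- Without the third-order condition, estimating the randomized optimum to inverse-polynomial accuracy takes exponentially many queries (Proposition 4).
- With finitely many ordered effort levels and the same complementarity, the randomized optimum can be computed exactly (Theorem 2).

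Section 6 concerns the size of the gain.

- For fixed $d$, the largest ratio between the randomized and deterministic optima under Assumption 1 is $\Theta(n^\kappa)$ (Proposition 5 and Theorem 3). It is attained with $L=O(\log^2n)$, by a contract that earns a constant fraction of the first-best surplus.
- If production is also strongly separable with a log-convex outer function, the ratio is at most $e/(1-d)^2$ (Theorem 4).

## 2 Related Work

Our model is that of Zuo (2024), with a larger contract space. For deterministic contracts with continuous effort, Dasaratha, Golub and Shah (2024) derive necessary conditions for optimality. Zuo (2026) studies budget-balanced linear contracts for supermodular homogeneous production. That paper gives a concave program when the degree is below $1/2$ and rules out a fully polynomial-time approximation scheme in general. Our Proposition 2 is essentially its Theorem 7, and Proposition 3 is in the spirit of its hardness result. Theorem 1 needs no homogeneity and covers every $d<1$.

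With binary effort, Dütting et al. (2023) give constant-factor approximations for submodular rewards. Deo-Campo Vuong et al. (2024) rule these out for supermodular rewards unless P = NP. Dütting et al. (2026) combine team contracts with public signals about an exogenous state.

The closest work is by Cacciamani et al. (2024). They define randomized multi-agent contracts for finite action sets, with no cap on payments, and show that these can be arbitrarily better than deterministic ones. They compute them by a linear program with variables for every joint action, so its size is exponential in $n$. We use the same linearization. What is new is a running time polynomial in $n$, for continuous efforts and payments capped by output, together with tight bounds on the gain.

Secret recommendations go back to Myerson (1982). Rahman and Obara (2010) use them, including a secretly appointed residual claimant, to approach efficiency in partnerships that allow large fines. Legros and Matthews (1993) use mixed strategies and fines. They and Vislie (1994) also observe that exact Leontief production admits an efficient equilibrium. That equilibrium relies on the kink, whereas our production functions are smooth.

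The chain of beliefs in Theorem 3 is inspired by Rubinstein (1989) and Halac, Lipnowski and Rappoport (2021). Optimizing over correlated recommendations by separating the dual is a known technique (Papadimitriou and Roughgarden, 2008; Dughmi and Xu, 2017). Our equilibrium comparisons are standard arguments for supermodular games (Topkis, 1998).

## 3 Team Production Model

Agent $i\in[n]$ chooses effort $a_i\ge0$ at cost $a_i$. Expected output is $f(a)$, and all parties are risk neutral. Throughout, $f:\mathbb R_+^n\to\mathbb R_+$ is continuous and concave. On the open orthant it is $C^3$ with positive partial derivatives. The derivative $\partial_if$ exists and is continuous wherever $a_i>0$.

**Definition 1.** A *randomized contract* is a publicly known, finitely supported distribution over pairs $(\beta,m)$. The shares satisfy $\beta\ge0$ and $\sum_i\beta_i\le1$, and $m=(m_1,\dots,m_n)$ is a vector of messages. Agent $i$ observes only $m_i$, chooses effort $a_i=\sigma_i(m_i)$, and has utility $\beta_if(a)-a_i$. The principal's utility is $\mathbb E[(1-\sum_i\beta_i)f(a)]$.

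The profile $\sigma$ is an *equilibrium* if each agent's effort maximizes his conditional expected utility after each of his messages. It is *positive* if all its efforts are positive. The *incentive* of agent $i$ after message $s$ is
$$I_{i,s}(\sigma)=\mathbb E[\beta_i\,\partial_if(a)\mid m_i=s].$$
By concavity, a positive effort $\sigma_i(s)$ is a best response exactly when $I_{i,s}(\sigma)=1$. Hence every equilibrium satisfies, for every agent $i$ and function $\chi$,
$$\mathbb E[\beta_i\,\partial_if(a)\,\chi(a_i);\,a_i>0]=\mathbb E[\chi(a_i);\,a_i>0].\tag{1}$$

Let $\mathrm{OPT}_R$ be the supremum of the principal's utility over randomized contracts and their equilibria. Let $\mathrm{OPT}_D$ be the same supremum over deterministic contracts, which have a single realization. The first-best surplus is $\mathrm{FB}=\sup_a\big(f(a)-\sum_ia_i\big)$. Each agent can secure nonnegative utility by not working, so
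$$\mathrm{OPT}_D\le\mathrm{OPT}_R\le\mathrm{FB}.$$

## 4 Complementarity and the Induced Equilibrium

**Assumption 1.** There are $d\in(0,1)$ and $L\ge1$ such that the following hold on the open orthant.

1. *Complementarity.* $\partial_{ij}f\ge0$ for distinct $i,j$, and $\partial_{ijk}f\ge0$ for distinct $i,j,k$.
2. *Decreasing returns.* $\partial_if(ta)\ge t^{d-1}\partial_if(a)$ for $0<t\le1$.
3. *Bounded curvature.* $-a_i\,\partial_{ii}f\le L\,\partial_if$.

Item 1 says that $f$ is supermodular and that each $\partial_if$ is supermodular in $a_{-i}$. We record three consequences:
$$\partial_if(b)\le t^{d-1}\partial_if(a)\qquad\text{if } t\ge1,\ b\le ta,\ b_i=ta_i,\tag{2}$$
$$\partial_if(ta_i,a_{-i})\ge t^{-L}\partial_if(a)\qquad\text{if }t\ge1,\tag{3}$$
$$f(ta)\ge t^df(a)\qquad\text{if }0<t\le1.\tag{4}$$
Inequality (2) follows from $\partial_if(b)\le\partial_if(ta)$ and item 2. Inequality (3) integrates item 3. Integrating item 2 along a ray gives $f(ta)-f(0)\ge t^d(f(a)-f(0))$, which implies (4). By continuity, these inequalities and item 2 extend to the boundary, provided $a_i>0$ wherever $\partial_if$ appears.

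**Proposition 1.** *Let Assumption 1 hold, and suppose every message gives its recipient a positive expected share. Then there is a unique positive equilibrium $\sigma^*$, and iterated best responses converge to it from every positive profile. If $\sigma$ is positive and $I_{i,s}(\sigma)\ge1$ for all $i,s$, then $\sigma^*\ge\sigma$.*

*Proof.* Against a positive profile, (2) shows that an agent's incentive decreases strictly from $\infty$ to $0$ in his own effort. So the best-response map $\Phi$ is single-valued and preserves positivity. It is monotone because $\partial_{ij}f\ge0$.

Let $\alpha=1-(1-d)/L\in(0,1)$. For $t\ge1$, inequalities (3) and (2) give
$$\partial_if(t^\alpha x,ta_{-i})\le t^{1-d}\,\partial_if(tx,ta_{-i})\le\partial_if(x,a_{-i}).$$
Thus $\Phi(t\sigma)\le t^\alpha\Phi(\sigma)$. Together with monotonicity, this makes $\Phi$ an $\alpha$-contraction in the complete metric $\|\log\sigma-\log\sigma'\|_\infty$. The first two claims follow from the contraction mapping theorem.

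If all incentives at $\sigma$ are at least one, then $\Phi(\sigma)\ge\sigma$. The iterates therefore increase to $\sigma^*$. ∎

The proof does not use the constraint $\sum_i\beta_i\le1$.

**Examples.**

1. Consider a CES term $X^{d'/r}$ on a subteam $S$, where $X=\sum_{i\in S}k_ia_i^r$, $0<d'\le d$ and $0\ne r\le d'/2$. Its marginal product is $d'k_ia_i^{r-1}X^{d'/r-1}$. Its cross-partials of orders two and three have the signs of $d'-r$ and $(d'-r)(d'-2r)$. So items 1–3 hold with $L=\max(1,1-r)$.
2. A Cobb–Douglas term $\prod_{i\in S}a_i^{k_i}$ with $\sum_ik_i\le d$ satisfies them with $L=1$.
3. Items 1–3 are linear in $f$. Any positive combination of these terms therefore satisfies Assumption 1, provided every agent appears in some term. The subteams may overlap, and the parameters may differ across terms.

The class thus contains both example families of Zuo (2024). Its members are in general neither separable nor homothetic.

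## 5 Finding the Optimal Contract via Reformulation to a Linear Program

We access $f$ through an oracle that returns $f$ and $\partial_if$ at positive rational points, to any requested number of bits. Let $B\ge1$ be a known bound on $|\log f(\mathbf 1)|$ and on each $|\log\partial_if(\mathbf 1)|$. In Section 5.1, Assumption 1 holds and "polynomial" means polynomial in $n$, $1/\varepsilon$, $L$, $1/(1-d)$ and $B$.

### 5.1 Winner-Take-All Linear Program

Fix $\varepsilon\in(0,1)$, and set $\eta=\varepsilon(1-d)/4$ and $\delta=\eta/L$. Choose powers of two $\tau\le1\le H$ such that, for all $i$,
$$\partial_if(\tau\mathbf 1)\ge2n/\eta,\qquad\partial_if(H\mathbf 1)\le1.$$
By decreasing returns, we can take $\log(H/\tau)=O\big((B+\log(n/\eta))/(1-d)\big)$. Define the grid
$$\Gamma=\{\tau(1+\delta)^\ell:0\le\ell\le N\},$$
where $N$ is the least integer with $\tau(1+\delta)^N\ge H$. It has polynomial size.

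To allow for finite precision, let $\varphi_0,\dots,\varphi_n$ be any functions on $\Gamma^n$ with
$$e^{-\eta}f\le\varphi_0\le f,\qquad e^{-\eta}\partial_if\le\varphi_i\le\partial_if.\tag{5}$$
The program chooses a probability distribution $p$ over pairs $(a,w)\in\Gamma^n\times\{0,\dots,n\}$. Here $a$ is the recommendation, and party $w$ receives the whole output. Party $0$ is the principal.
$$\max_p\ \sum_ap(a,0)\varphi_0(a)\quad\text{s.t.}\quad\sum_{a:a_i=x}p(a,i)\varphi_i(a)\ge\sum_{a:a_i=x}\sum_{w=0}^np(a,w)\quad\forall i\in[n],\ x\in\Gamma.\tag{P}$$

**Lemma 1.** *Every feasible $p$ defines a contract with a unique positive equilibrium. The principal's utility there is at least the objective value of $p$.*

*Proof.* Draw $(a,w)$ from $p$, send $a_i$ to agent $i$, and give the output to $w$. By the constraints and (5), every incentive at the obedient profile is at least one. In particular, every message carries a positive expected share. By Proposition 1, equilibrium efforts are at least the recommended ones. The principal's utility is nondecreasing in efforts. ∎

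The program therefore only has to deter shirking. We next show that the grid loses little.

**Lemma 2.** *(P) is feasible, and its value is at least $(1-\varepsilon)\mathrm{OPT}_R$.*

*Proof.* Take any contract and equilibrium, with random shares and efforts $(\beta,a)$ and principal's utility $U$.

No effort exceeds $H$. Otherwise let the largest effort be $\sigma_i(s)=tH$ with $t>1$. By (2), $\partial_if(a)<1$ whenever $m_i=s$. This contradicts $I_{i,s}=1$.

Let $\nu=e^{-\varepsilon/2}$ and $\mu=(1+\delta)\nu\le1$. Let $b_j$ be the largest grid point not exceeding $\max(\tau,\mu a_j)$. Then $b_j$ depends only on $a_j$, and $b\ge\nu a$. If $b_i>\tau$, then also $b_i\le\mu a_i$. In that case monotonicity, (3) and decreasing returns give
$$\partial_if(b)\ge\partial_if(\mu a_i,\nu a_{-i})\ge(1+\delta)^{-L}\nu^{d-1}\partial_if(a)\ge e^{\eta}\,\partial_if(a).$$
So $\varphi_i(b)\ge\partial_if(a)$ whenever $b_i>\tau$.

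Given $(\beta,a)$, draw $w=i$ with probability $\beta_i$, and $w=0$ otherwise. Let $p'$ be the law of $(b,w)$. For $x>\tau$, apply (1) with $\chi$ the indicator of $b_i=x$. This shows that $p'$ satisfies constraint $(i,x)$.

Let $p$ be $(1-\eta)p'$ plus mass $\eta/n$ on each pair $(\tau\mathbf 1,i)$, $i\in[n]$. The constraints with $x>\tau$ still hold. For $x=\tau$, the left side is at least $2e^{-\eta}\ge1$, so these hold too. By (4) and (5), the objective value is at least
$$(1-\eta)e^{-\eta}\nu^dU\ge(1-\varepsilon)U.\qquad∎$$

The program has exponentially many variables. To solve it we use two results from Grötschel, Lovász and Schrijver (1988, Chapters 6 and 10).

- A rational supermodular function on a product of finite chains can be maximized, given a value oracle, in time polynomial in the total length of the chains and the bit length of the values. This is submodular minimization over a lattice family.
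- Suppose a rational linear program has a finite optimum, polynomially many variables, constraints of polynomial bit length, and a polynomial-time separation oracle. Then it can be solved in polynomial time, and an optimal solution of its dual with polynomial support can be found.

**Lemma 3.** *For a suitable choice of $\varphi_0,\dots,\varphi_n$ satisfying (5), (P) can be solved in polynomial time.*

*Proof.* We first round the data in a way that keeps supermodularity. Let $\psi$ be $f$ or $\partial_if$, and let $\hat\psi$ be the oracle's rational approximation, with error at most $\zeta$. Let $S(a)$ be the sum of the grid indices of $a$. Put
$$\varphi(a)=\hat\psi(a)-\zeta-2\zeta\big(n^2N^2-S(a)^2\big).$$
The oracle's error lowers a unit mixed second difference by at most $4\zeta$, and the last term raises it by exactly $4\zeta$. So $\varphi_0$ is supermodular, and $\varphi_i$ is supermodular in $a_{-i}$.

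We have $0\le\psi-\varphi\le2\zeta(1+n^2N^2)$. On the grid,
$$\tau f(\mathbf 1)\le f\le2Hf(\mathbf 1),\qquad(\tau/2H)^L\le\partial_if\le f/\tau.$$
Hence (5) holds for some $\zeta$ with polynomially many bits, and all values have polynomial bit length.

The dual of (P) minimizes $v\in\mathbb R$ over multipliers $\lambda_{i,x}\ge0$, subject to
$$\varphi_0(a)-\sum_j\lambda_{j,a_j}\le v,\qquad\lambda_{i,a_i}\varphi_i(a)-\sum_j\lambda_{j,a_j}\le v\qquad\forall a\in\Gamma^n,\ i\in[n].$$
The first left side is supermodular in $a$. For fixed $i$ and $a_i$, the second is supermodular in $a_{-i}$, because $\lambda_{i,a_i}\ge0$. So $1+n|\Gamma|$ supermodular maximizations separate the dual. The two cited results complete the proof. ∎

**Theorem 1.** *Under Assumption 1, a winner-take-all contract whose unique positive equilibrium earns at least $(1-\varepsilon)\mathrm{OPT}_R$ can be computed in time polynomial in $n$, $1/\varepsilon$, $L$, $1/(1-d)$ and $B$. The algorithm also returns a number in $[(1-\varepsilon)\mathrm{OPT}_R,\mathrm{OPT}_R]$.*

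*Proof.* Solve (P) by Lemma 3, and apply Lemmas 1 and 2. ∎

**Remark 1.** The equilibrium is exact, and the agents may choose any real effort. The grid only labels the messages.

### 5.2 Hardness without Randomization or Third-Order Complementarity

The contract of Theorem 1 earns at least $(1-\varepsilon)\mathrm{OPT}_D$, although $\mathrm{OPT}_D$ is hard even to estimate. The proofs for this subsection are in Appendix A.

**Proposition 2.** *If $f$ is homogeneous of degree $d\in(0,1)$, then*
$$\mathrm{OPT}_D=(1-d)\,d^{2\kappa}\,V^{1/(1-d)},\qquad V=\max\Big\{f(a):\sum_i\sqrt{a_i}=1\Big\}.$$

**Proposition 3.** *For every integer $c\ge1$, it is NP-hard to approximate $\mathrm{OPT}_D$ within a factor $2^{n^c}$. This holds for sums of two-agent Cobb–Douglas terms that satisfy Assumption 1 with $L=1$, $B=O(\log n)$ and $1/(1-d)=2n^{c+4}$.*

Supermodularity alone is not enough for Theorem 1.

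**Proposition 4.** *Drop the condition $\partial_{ijk}f\ge0$ from Assumption 1. There is a constant $c>0$ such that estimating $\mathrm{OPT}_R$ to relative error $cn^{-4}$, with success probability $2/3$, takes $\Omega(2^n)$ oracle queries. This holds with $d=3/4$, $L=2$ and $B=O(\log n)$.*

### 5.3 Finitely Many Effort Levels

In this subsection only, agent $i$ has a finite ordered action set with rational costs $c_i(\cdot)$, and his lowest action is free. Output $f$ is nonnegative, nondecreasing and rational, and is given by a value oracle. No concavity is assumed. As is usual in discrete models, the principal selects the equilibrium.

**Theorem 2.** *Suppose $f$ is supermodular, and so is $a_{-i}\mapsto f(x,a_{-i})-f(x',a_{-i})$ for all $i$ and $x>x'$. Then an exactly optimal randomized contract and equilibrium can be computed in time polynomial in the total number of individual actions and the bit length of the data.*

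*Proof.* Use (P) with $\varphi_0=f$, and replace its constraints by the following, for all $i$ and $x>x'$:
$$\sum_{a:a_i=x}p(a,i)\big(f(a)-f(x',a_{-i})\big)\ge\big(c_i(x)-c_i(x')\big)\sum_{a:a_i=x}\sum_wp(a,w).$$
Drawing the winner according to $\beta$ turns any equilibrium of any contract into a feasible $p$ of the same value.

Conversely, under a feasible $p$, no agent gains by deviating downward from obedience. So the greatest best response to obedience is at least obedience. The greatest best-response map is monotone, since $f$ is supermodular. Its iterates therefore increase, and reach an equilibrium in polynomially many steps. The principal's utility does not fall along the way.

In the dual, fix a winner $i$ and his action $x$. Separation maximizes a nonnegative combination of the increments $f(x,\cdot)-f(x',\cdot)$, minus a separable function. For winner $0$, it maximizes $f$ minus a separable function. All these objectives are supermodular, so the argument of Lemma 3 applies. ∎

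**Remark 2.** Theorem 2 covers binary effort where output is the total weight of the edges or hyperedges whose members all work, with nonnegative weights. Graphs are the case in which Deo-Campo Vuong et al. (2024) prove deterministic contracts inapproximable.

## 6 Free Riding under Randomized Contracts

We return to continuous effort, and first bound what free riding can cost.

**Proposition 5.** *Under Assumption 1, $\mathrm{OPT}_D>0$ and $\mathrm{OPT}_D\ge(1-d)(d/n)^\kappa\,\mathrm{FB}$.*

*Proof.* Proposition 1 with all shares equal to one gives a positive $\bar a$ with $\nabla f(\bar a)=\mathbf 1$. By concavity, $\bar a$ is first best. For $t=(d/n)^{1/(1-d)}$, we have $\partial_if(t\bar a)\ge n/d$. So equal shares $d/n$ induce efforts of at least $t\bar a$. By (4), output is at least $(d/n)^\kappa f(\bar a)$. Finally, $f(\bar a)$ is positive and at least $\mathrm{FB}$. ∎

### 6.1 A Ladder of Recommendations

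Write $M_r(a)=(\frac1n\sum_ia_i^r)^{1/r}$ and $M_0(a)=\prod_ia_i^{1/n}$.

**Theorem 3.** *Let $K$ be an integer with $1\le K\le\log_2n$. Let $r=-K^2$ and $f=M_r^d+M_0^d$, which satisfies Assumption 1 with $L=K^2+1$. Then*
$$\mathrm{OPT}_D=(d/n)^\kappa\,\mathrm{FB},\qquad\mathrm{OPT}_R\ge\tfrac12\big(16\,n^{2/K}\big)^{-\kappa}\,\mathrm{FB}.$$
*In particular, $K=\lfloor\log_2n\rfloor$ gives $\mathrm{OPT}_R\ge\frac12\,256^{-\kappa}\,\mathrm{FB}$. The lower bound is earned at the unique positive equilibrium of a winner-take-all contract.*

An agent is paid when everyone else has been told to work slightly harder, so that he is the bottleneck. Those agents need incentives in turn, which calls for a higher and rarer level. After $K$ steps the level is so rare that the Cobb–Douglas term sustains it alone.

*Proof.* Both $M_r$ and $M_0$ are at most $M_{1/2}\le M_1$, with equality when all efforts are equal. Therefore $V=2n^{-2d}$ and
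$$\mathrm{FB}=\max_x(2x^d-nx)=2(1-d)(2d/n)^\kappa.$$
Proposition 2 now gives the value of $\mathrm{OPT}_D$.

Let $\rho=n^{1/K}\ge2$. Define $x_0$ by $d\,x_0^{d-1}=8n\rho^2$, and let $x_\ell=x_0\,n^{\ell/K^2}$ for $\ell\le K$. Thus $x_K=\rho x_0$. The contract has the following realizations, for $i\in[n]$ and $0\le\ell<K$.

| Realization | Probability | Agent $i$ is told | Others are told | Output goes to |
|---|---|---|---|---|
| $(i,\ell)$ | $\rho^{-\ell}/(8n)$ | $x_\ell$ | $x_{\ell+1}$ | agent $i$ |
| $(i,K)$ | $1/(4n)$ | $x_K$ | $x_0$ | agent $i$ |
| base | the remainder | $x_0$ | $x_0$ | the principal |

Each of the first two rows has total probability at most $1/4$. So the base realization has probability at least $1/2$. We check that all incentives at obedience are at least one.

*Message $x_\ell$ with $\ell<K$.* In realization $(i,\ell)$, every $j\ne i$ has $a_j^r=a_i^r/n$. Hence
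$$\partial_if\ge\frac{d\,M_r^d}{a_i}\cdot\frac{a_i^r}{\sum_ja_j^r}\ge\frac d2\,x_\ell^{d-1}\ge\frac{d\,x_0^{d-1}}{2\rho}=4n\rho.$$
It follows that $\mathbb E[\beta_i\partial_if;\,m_i=x_\ell]\ge\rho^{1-\ell}/2$. For $\ell=0$ this is at least one. For $\ell\ge1$, the message has probability
$$\frac{(n-1)\rho^{1-\ell}+\rho^{-\ell}}{8n}\le\frac{\rho^{1-\ell}}8.$$
In both cases the incentive is at least one.

*Message $x_K$.* Since $\rho^K=n$, this message has probability at most $\rho/(8n)+1/(4n)\le\rho/(4n)$. In realization $(i,K)$, the Cobb–Douglas term gives
$$\partial_if\ge\frac{d\,x_0^d}{n\,x_K}=8\rho.$$
So $\mathbb E[\beta_i\partial_if;\,m_i=x_K]\ge2\rho/n$, which suffices.

By Proposition 1, equilibrium efforts are at least the recommendations. The principal therefore earns at least
$$\tfrac12f(x_0\mathbf 1)=\Big(\frac d{8n\rho^2}\Big)^\kappa\ge\tfrac12(16\rho^2)^{-\kappa}\,\mathrm{FB}.$$
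For $K=\lfloor\log_2n\rfloor$ we have $\rho<4$. ∎

**Remark 3.** The substitution parameter need not grow with $n$ for the gain to be large. For fixed $K\ge3$ and $d$, the ratio $\mathrm{OPT}_R/\mathrm{OPT}_D$ is $\Omega(n^{\kappa(1-2/K)})$.

### 6.2 Strongly Separable Production

Neither summand in Theorem 3 allows such a gain by itself.

**Theorem 4.** *Let $f$ satisfy Assumption 1. Suppose $f(a)=h(\sum_ig_i(a_i))$ on the open orthant, where $h$ and the $g_i$ have continuous positive derivatives and $\log h$ is convex. Then*
$$\mathrm{OPT}_R\le\frac e{(1-d)^2}\,\mathrm{OPT}_D.$$

The hypothesis holds for Cobb–Douglas production, with $h=\exp$. It also holds for CES production with $r<0$, with $h(X)=(-X)^{d/r}$.

*Proof.* Write $y=f(a)$. Let $u(y)$ be the value of $h'/h$ at $h^{-1}(y)$, extended to $y=f(0)$ by its limit. Then $u$ is nondecreasing, and $\partial_if(a)=g_i'(a_i)\,u(y)\,y$ whenever $a_i>0$.

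Let $Z(a)=\sum_{i:a_i>0}1/g_i'(a_i)$. Apply (1) with $\chi=1/g_i'$ and sum over $i$. Since the shares total at most one, every equilibrium satisfies
$$\mathbb E[Z(a)-u(y)y]\le0.\tag{6}$$

Let $y_1=\mathrm{OPT}_D/((1-d)d^\kappa)$, which exceeds $f(0)$. We show that $\mathbb E[y]\le(1+\kappa)y_1$. We may assume $y_1<\sup f$, so that $u(y_1)>0$.

Take any $a$ with $y>y_1$. A deterministic contract induces $a$ with total share
$$T=\sum_{i:a_i>0}\frac1{\partial_if(a)}=\frac{Z(a)}{u(y)y}.$$
We must have $T\ge d$, since otherwise that contract earns more than $\mathrm{OPT}_D$. For $t=(d/T)^{1/(1-d)}$, the profile $ta$ is induced with total share at most $d$. By (4), $\mathrm{OPT}_D\ge(1-d)(d/T)^\kappa y$. Equivalently, $T\ge(y/y_1)^{1/\kappa}$. Hence
$$Z(a)-u(y)y=u(y)\,y\,(T-1)\ge\frac{u(y_1)}\kappa\,y\ln\frac y{y_1}\ge\frac{u(y_1)}\kappa(y-y_1).$$

For $y\le y_1$, we have $Z(a)-u(y)y\ge-u(y_1)y_1$. Substituting both bounds into (6) gives $\mathbb E(y-y_1)_+\le\kappa y_1$. So $\mathbb E[y]\le(1+\kappa)y_1=y_1/(1-d)$.

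The principal's utility is at most $\mathbb E[y]$, and $d^{-\kappa}=(1+1/\kappa)^\kappa\le e$. ∎

For Cobb–Douglas production there is no gain at all, but this is exceptional.

**Proposition 6.** *Let Assumption 1 hold. If $f$ is Cobb–Douglas, then $\mathrm{OPT}_R=\mathrm{OPT}_D$. If an optimal deterministic contract induces positive efforts $a^*$ with $\partial_{ij}\log f(a^*)\ne0$ for some $i\ne j$, then $\mathrm{OPT}_R>\mathrm{OPT}_D$.*

## 7 Discussion

Randomization makes the principal's problem linear, so quasiconcavity of the induced production function is no longer needed. Complementarity then plays two roles. It lets the principal ignore upward deviations, and it makes the dual separable in polynomial time. Two questions remain.

**Weaker Complementarity.** Proposition 4 rules out estimating the optimum to inverse-polynomial accuracy without the third-order condition. It does not rule out a constant-factor approximation.

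**Risk and Commitment.** Our contracts pay each agent rarely, and the principal would prefer to select the realizations in which she keeps the output. The results therefore rely on risk neutrality and on commitment to the lottery. We do not know how much of the gain in Theorem 3 survives risk aversion.

## A Missing Proofs

### A.1 Deterministic contracts

*Proof of Proposition 2.* Write $z=(\sum_i\sqrt{a_i})^2$. In an equilibrium $a\ne0$, the Cauchy–Schwarz inequality and Euler's identity give
$$\sum_i\beta_i\ge\sum_{i:a_i>0}\frac1{\partial_if(a)}\ge\frac z{d\,f(a)}.$$
So the principal earns at most $f(a)-z/d$. This also holds when $a=0$.

Conversely, let $a$ maximize $f(a)-z/d$. On its support, $\partial_if(a)=\sqrt z/(d\sqrt{a_i})$. The shares $\beta_i=d\sqrt{a_i/z}$ total $d$ and make $a$ an equilibrium. Euler's identity gives $d\,f(a)=z/d$, so the bound is attained. Therefore
$$\mathrm{OPT}_D=\max_{z\ge0}\,(Vz^d-z/d)=(1-d)\,d^{2\kappa}\,V^{1/(1-d)}.\qquad∎$$

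*Proof of Proposition 3.* Take a graph $([n],E)$ with no isolated vertices and clique number $\omega$, and an integer $2\le k\le n$. Let
$$f(a)=\sum_{\{i,j\}\in E}(a_ia_j)^{d/2}.$$
Then $V$ is the maximum of $\sum_E(x_ix_j)^d$ over the unit simplex. Motzkin and Straus (1965) proved that the maximum of $\sum_Ex_ix_j$ over the simplex is $v_\omega$, where $v_k=\frac12(1-1/k)$. Since $t\le t^d\le t+1-d$ on $[0,1]$,
$$v_\omega\le V\le v_\omega+\frac1{4n^2}.$$
If $\omega\ge k$, then $V\ge v_k$. If $\omega<k$, then $V\le v_k-1/(4n^2)\le v_k(1-1/(2n^2))$. By Proposition 2, the resulting bounds on $\mathrm{OPT}_D$ differ by a factor of at least $\exp(n^{c+2})$. An approximation within $2^{n^c}$ would therefore decide Clique. ∎

### A.2 Necessity of the third-order condition

*Proof of Proposition 4.* All implied constants below are absolute. Let $f_0(a)=4n^2\prod_ia_i^{1/(2n)}$. Inducing a positive $a$ deterministically earns $U_0(a)=f_0(a)-2n\sum_ia_i$. This is maximized at $\mathbf 1$, with value $2n^2$. By Proposition 6, $\mathrm{OPT}_R(f_0)=2n^2$.

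Let $\psi(v)=v_1(1-\|v\|_2^2)_+^4$. This function is $C^3$, and its partial derivatives of order at most two are $O(1)$. For $s\in\{-1,1\}^n$ and small $\gamma,\delta>0$, define
$$z_s=\mathbf 1+\delta s,\qquad f_s(a)=f_0(a)+\gamma\delta^2\,\psi\big((a-z_s)/\delta\big).$$
Outside the open ball of radius $\delta$ around $z_s$, the functions $f_s$ and $f_0$ have the same values and derivatives. These $2^n$ balls are disjoint.

On these balls,
$$\partial_if_0=2n(1+O(\delta)),\qquad\partial_{ij}f_0=1+O(\delta)\ \ (i\ne j),\qquad\sum_ja_j\partial_{ij}f_0=-\tfrac12\partial_if_0,$$
and $-a_i\partial_{ii}f_0\le\partial_if_0$. The perturbation changes first derivatives by $O(\gamma\delta)$ and second derivatives by $O(\gamma)$. So for a small constant $\gamma$ and all small $\delta$,
$$\partial_{ij}f_s\ge0\ \ (i\ne j),\qquad\sum_ja_j\partial_{ij}f_s\le-\tfrac14\partial_if_s<0,\qquad-a_i\partial_{ii}f_s\le2\,\partial_if_s.$$
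The middle inequality is the differential form of decreasing returns with $d=3/4$. The first two make the matrix $(a_ia_j\partial_{ij}f_s)$ diagonally dominant with negative diagonal, so $f_s$ is concave.

At $z_s$, the perturbation leaves output unchanged and raises only $\partial_1f$, by $\gamma\delta$. Inducing $z_s$ under $f_s$ takes total share close to $1/2$, and earns
$$U_0(z_s)+\gamma\delta(1+O(\delta))\ge2n^2-O(n^2\delta^2)+\gamma\delta(1+O(\delta)).$$
Take $\delta$ to be a small constant multiple of $n^{-2}$. Then $\mathrm{OPT}_R(f_s)\ge2n^2(1+\Omega(n^{-4}))$.

An accurate estimate must therefore distinguish $f_0$ from $f_s$ for uniformly random $s$. A run on $f_0$ with $Q$ queries enters the ball of $s$ with probability at most $Q/2^n$. Hence $Q=\Omega(2^n)$. ∎

### A.3 When randomization strictly helps

*Proof of Proposition 6.* Suppose $f$ is Cobb–Douglas with exponents $k_i$. Equation (1) with $\chi(x)=x/k_i$ gives $\mathbb E[\beta_if(a)]=\mathbb E[a_i]/k_i$. The principal thus earns
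$$\mathbb E\Big[f(a)-\sum_ia_i/k_i\Big]\le\max_a\Big(f(a)-\sum_ia_i/k_i\Big).$$
The maximizer satisfies $k_i\partial_if=1$. As in Zuo (2024), the deterministic shares $\beta_i=k_i$ attain this bound.

For the second claim, the optimal deterministic shares total less than one, because $\mathrm{OPT}_D>0$. Use two equally likely realizations, with recommendations $a^\pm=a^*\pm\delta e_j$. Only agent $j$ learns which one occurred. Set the shares as follows.

- Agent $j$ receives $1/\partial_jf(a^\pm)$.
- Agent $i$ receives $\theta(1\pm\gamma)$, with $\theta$ chosen to make his incentive one.
- Every other agent receives the constant share that makes his incentive one.

For small $|\gamma|$ and $\delta$, these shares are feasible and obedience is an equilibrium.

Expected output and the expected payments to agents other than $i$ are twice differentiable even functions of $\delta$. They therefore change by $O(\delta^2)$. With all derivatives taken at $a^*$, the expected payment to agent $i$ is
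$$\frac{f+\gamma\delta\,\partial_jf}{\partial_if+\gamma\delta\,\partial_{ij}f}+O(\delta^2)=\frac f{\partial_if}-\gamma\delta\,\frac{\partial_{ij}\log f}{(\partial_i\log f)^2}+O(\delta^2).$$
Fix a small $\gamma$ with the sign of $\partial_{ij}\log f(a^*)$. The principal's utility then strictly increases for all small $\delta>0$. ∎
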